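# Analyzing the Agreement Time of Co-Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-view co-training, two learners label data for each other, and the process is believed to stop helping once their difference is used up. We ask how many rounds this takes when both learners minimize empirical risk over the same $N$ hypotheses. Unless two hypotheses are complementary, the learners agree after a finite expected number of rounds. However, large batches of unlabeled data do not make agreement fast. With large batches, the worst-case number of rounds needed to reduce the difference from $\rho$ to $\epsilon$, for $8\le\rho/\epsilon\le N$, lies between $(\rho/\epsilon)^{\Omega(\ln N/\ln\ln N)}$ and $(\rho/\epsilon)^{O(\ln N)}$. The same bounds hold for the round after which the errors cannot improve by more than $\epsilon$.

## 1 Introduction

Co-training [2] exploits unlabeled data by having two classifiers supply labels to one another. It was designed for data with two views, and single-view variants followed [6, 13]. Wang and Zhou [11] explained these variants through the *difference* between the classifiers, that is, the probability that they disagree. They argued that the process consumes this difference, and they proposed to terminate it when the difference becomes stable.

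How long the difference lasts is not settled by that analysis. Theorem 2 of [11] shows that, after a large batch, each learner is close to the *previous* classifier of the other. The learners have then exchanged classifiers, and their difference is essentially unchanged. The later article [12] gives an asymptotic convergence statement. Other quantitative analyses assume two views that are conditionally independent [4, 9] or expanding [1]. We know of no earlier bound on the agreement time of the single-view process in terms of the size of the hypothesis space.

The process is also a sampled form of fictitious play [3] in a game with identical interests [8]. Persistent miscoordination is a classical phenomenon there [5]. Panageas et al. [10] built games in which play climbs a staircase with growing waiting times, taking time exponential in the number of actions. Our lower bound is also a staircase. Here, however, the payoff must be a distance on one shared hypothesis space, and the steps are triggered by sampling noise.

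In this paper, we prove that agreement is reached for every batch size, provided that no two hypotheses are complementary. For large batches, we determine the logarithm of the worst-case agreement time up to a factor $O(\ln\ln N)$. In particular, merely halving the difference can take $N^{\Omega(1/\ln\ln N)}$ rounds, although the sample complexity of learning is logarithmic in $N$. The same example shows that a stable difference is not a safe signal for termination.

Section 2 fixes notation. Section 3 states the results and proves the upper bounds. Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X$. Let $\mathcal H$ be a set of at most $N\ge2$ classifiers $\mathcal X\to\{-1,+1\}$ that contains the ground truth $h^*$. The difference between two classifiers is
$$d(h,g)=\Pr_{x\sim\mathcal D}[h(x)\ne g(x)],$$
and the error of $h$ is $d(h,h^*)$.

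The labeled set $\mathcal L$ consists of $l$ instances drawn from $\mathcal D$ and labeled by $h^*$. The initial classifiers $h_1^0,h_2^0\in\mathcal H$ may depend on $\mathcal L$ in any way, and our theorems hold conditionally on $\mathcal L$. Each learner breaks ties by its own fixed ordering of $\mathcal H$. The letters $c,C$ denote positive absolute constants whose values may change.

For a sequence of problems, $O_P(1)$ denotes a quantity that is bounded in probability, and $o_P(1)$ one that tends to zero in probability.

## 3 Main Results

We study the process of [11], with instances selected at random as in [12].

**Co-Training Process:** *Start with $\sigma_1=\sigma_2=\mathcal L$. In round $t\ge1$, draw two fresh independent batches of $u$ instances from $\mathcal D$. One is labeled by $h_2^{t-1}$ and added to $\sigma_1$. The other is labeled by $h_1^{t-1}$ and added to $\sigma_2$. Let $M_v^t(h)$ be the number of mistakes of $h$ on $\sigma_v$. Learner $v$ takes as $h_v^t$ the first minimizer of $M_v^t$ in its ordering.*

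**Theorem 1.** *Suppose that $d(h,g)<1$ for all $h,g\in\mathcal H$. For every $u\ge1$, the first round $\tau\ge1$ with $d(h_1^\tau,h_2^\tau)=0$ has finite expectation, and neither classifier changes afterwards.*

*Proof.* Merge instances that no hypothesis distinguishes, and discard those of probability zero. Then $\mathcal X$ is finite and $p=\min_x\mathcal D(x)>0$.

Let $W_t(x)$ be the sum of the labels of $x$ in $\sigma_1$ minus their sum in $\sigma_2$, and put $V_t=\sum_xW_t(x)^2/\mathcal D(x)$. For $t\ge1$, write $a=h_1^t$, $b=h_2^t$ and
$$G_t=[M_1^t(b)-M_1^t(a)]+[M_2^t(a)-M_2^t(b)]=\tfrac12\sum_x(a(x)-b(x))W_t(x).$$
Both brackets are nonnegative. The next increment of $W_t(x)$ has mean $u\mathcal D(x)(b(x)-a(x))$. Hence, with $B=4u^2/p$,
$$\mathbb E[V_{t+1}-V_t\mid\text{past}]\le B-4uG_t.$$
Call round $t$ *close* if $G_t\le B$. The drift is at most $B$ in close rounds and at most $-B$ in the others. Since $V_t\ge0$ and $V_1\le B$, the expected number of other rounds before $\tau$ exceeds the expected number of close ones by at most one.

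Start from a close round. Suppose that, until agreement, learner 2 receives only instances on which the current classifiers agree, and learner 1 only instances on which they disagree. This has probability at least $p^{2u}$ per round. Learner 2 then keeps $b$. The quantity
$$\sum_{h\in\mathcal H}\max\{M_1(b)-M_1(h)+1,\,0\}$$
starts at most at $r=\lceil N(B+1)\rceil$. In each round no term increases, and the term of learner 1's current classifier drops by at least one. Thus agreement follows within $r$ rounds with probability at least $p^{2ur}$. The expected number of close rounds before $\tau$ is therefore at most $rp^{-2ur}$, and $\mathbb E\tau<\infty$.

After $\tau$, each classifier makes no new mistakes and remains the first minimizer. □

Some assumption is needed in Theorem 1: if $\mathcal H=\{h^*,-h^*\}$ and $u>l$, two distinct initial classifiers are exchanged forever.

We now turn to large batches. Consider a sequence of problems with $u\to\infty$, in which a finite $\mathcal X$, the class $\mathcal H$, the set $\mathcal L$, the orderings and the initial classifiers are fixed, while $\mathcal D=\mathcal D_u$ converges to some $\mu$. We observe an arbitrary but fixed number of rounds.

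Call $x$ *heavy* if $\mu(x)>0$, and *light* otherwise. Let $\Delta(h,g)$ be the set of heavy points where $h\ne g$, and write $h\sim g$ if it is empty. *Cycle* $k\ge0$ consists of rounds $2k+1$ and $2k+2$. Put
$$a_k=h_1^{2k},\quad b_k=h_2^{2k},\quad a_k'=h_1^{2k+1},\quad b_k'=h_2^{2k+1},$$
$$\Delta_k=\Delta(a_k,b_k),\qquad I_k=\{h\in\mathcal H:\Delta(h,a_k)\subseteq\Delta_k\}.$$
The *centered count* of $h$ on a batch labeled by $g$ is its number of mistakes minus $u\,d(h,g)$. Let $\sqrt u\,\xi_v^k(h)$ be the sum of its centered counts on the two batches that learner $v$ receives in cycle $k$.

**Lemma 1.** *With probability tending to one, $a_k'\sim b_k$, $b_k'\sim a_k$ and $a_{k+1},b_{k+1}\in I_k$ in all observed cycles. Moreover,*
$$M_v^{2k}(h)=u\sum_{i<k}[d(h,a_i)+d(h,b_i)]+\sqrt u\sum_{i<k}\xi_v^i(h)+O_P(1).\tag{1}$$

*Proof.* On any batch, the difference between the centered counts of $h$ and $g$ has conditional mean zero and variance at most $u\,d(h,g)$. So it is $O_P(\sqrt{u\,d(h,g)})$, simultaneously for all pairs and all observed batches.

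We show by induction that $u\,d(a_k',b_k)$ and $u\,d(b_k',a_k)$ are $O_P(1)$. The claim for the earlier cycles gives Eq. 1 at $k$. With $x=u\,d(a_k',b_k)$, we obtain
$$0\ge M_1^{2k+1}(a_k')-M_1^{2k+1}(b_k)=M_2^{2k}(a_k')-M_2^{2k}(b_k)+x+O_P(1+\sqrt x).$$
The difference of the $M_2$ terms is nonnegative for $k\ge1$ and at least $-l$ for $k=0$. Thus $x=O_P(1)$, and the other learner is symmetric. This proves Eq. 1 and the two equivalences.

Next put
$$\pi_i(h)=d(h,a_i)+d(h,b_i)-d(a_i,b_i)=2\Pr[a_i=b_i\ne h],\qquad \Pi_k=\sum_{i<k}\pi_i.$$
By Eq. 1, the optimality of $a_{k+1}$ and the equality $\pi_k(a_k)=0$,
$$\Pi_{k+1}(a_{k+1})\le\Pi_k(a_k)+O_P(u^{-1/2}).$$
Hence $\pi_k(a_{k+1})=o_P(1)$, which forces $a_{k+1}\in I_k$ with probability tending to one. The same holds for $b_{k+1}$. □

From now on we restrict each minimization to the hypotheses allowed by Lemma 1. Since the orderings are fixed, this changes the trajectory with probability $o(1)$. The sets $\Delta_k$ and $I_k$ are then nested.

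For $S\subseteq\mathcal X$, let $\sqrt u\,Z_v^k(S)$ be the number of instances in $S$ in learner $v$'s second batch of cycle $k$, minus that number in its first batch. These arrays are independent over $v$ and $k$. They converge to centered Gaussian arrays with covariance
$$2[\mu(S\cap S')-\mu(S)\mu(S')].$$
If $S=\Delta(h,g)\subseteq\Delta_k$ and $g=a_k$ on $S$, counting mistakes gives
$$\xi_1^k(h)-\xi_1^k(g)=Z_1^k(S)+o_P(1),\qquad \xi_2^k(g)-\xi_2^k(h)=Z_2^k(S)+o_P(1).\tag{2}$$
The remainders come from light points, whose centered counts have variance $o(u)$.

**Theorem 2.** *Let $0<\epsilon\le\rho\le1/2$ and $0<\delta<1/2$, and put*
$$T=\left\lceil(2\rho/\epsilon)^{C\ln(N/\delta)}\right\rceil .$$
*For every $T'\ge T$ there is $u_0=u_0(N,l,\rho,\epsilon,\delta,T')$ with the following property, uniformly over $\mathcal H$ and $\mathcal D$. If $u\ge u_0$ and $d(h_1^0,h_2^0)\le\rho$, then with probability at least $1-\delta$, any two of the classifiers $h_v^t$ with $v\in\{1,2\}$ and $T\le t\le T'$ have difference at most $\epsilon$. In particular, their errors differ by at most $\epsilon$.*

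*Proof.* It suffices to obtain failure probability $8\delta$ and then rescale $\delta$. Suppose there are counterexamples with $u\to\infty$. Identify each instance with its vector of predictions and pass to a subsequence. This puts us in the setting of Lemma 1, with $\mu(\Delta_0)\le\rho$.

Say that learner 1 *moves* in cycle $k$ if $a_{k+1}\not\sim a_k$, and similarly for learner 2. A *joint move* is a cycle in which both move. For $k\ge1$ and $S=\Delta(a_k,a_{k+1})$, optimality at both ends of the cycle, Eqs. 1 and 2, and $\pi_k\ge0$ give
$$0\le M_1^{2k}(a_{k+1})-M_1^{2k}(a_k)\le-\sqrt u\,Z_1^k(S)+o_P(\sqrt u).\tag{3}$$

*Step 1: there are few moves.* Whenever $\Delta_k$ strictly shrinks, one of $a_k,b_k$ is missing from $I_{k+1}$. This happens at most $N$ times.

Suppose that learner 2 moves in a cycle $k\ge1$, but $\Delta_{k+1}=\Delta_k$. Then learner 1 changes on the same nonempty set $S=\Delta(b_k,b_{k+1})$, and Eq. 3 requires $Z_1^k(S)\le o_P(1)$.

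Condition on the past, on learner 2's two batches, and on the light instances in learner 1's first batch. These determine $a_k'$, whose competitors all agree on heavy points. They therefore determine $b_{k+1}$ and $S$. The number of light instances differs from its mean by $o_P(\sqrt u)$, so $Z_1^k(S)$ is still asymptotically centered normal. Its variance is positive because $0<\mu(S)\le1/2$. Hence
$$\Pr[\text{learner 2 moves},\ \Delta_{k+1}=\Delta_k]\le\tfrac12\Pr[\text{learner 2 moves}]+o(1).$$
Summing over the observed cycles, we get
$$\sum_{k\ge1}\Pr[\text{learner 2 moves in cycle }k]\le2N+o(1).\tag{4}$$

*Step 2: joint moves cease.* Put $w=\lceil(N/\delta)^{C_1}\rceil$ for a large constant $C_1$. Consider $\lceil3N/\delta\rceil$ consecutive windows of $w$ cycles, starting at cycle 1. By Eq. 4, along a subsequence, some fixed window $[k_0,k_0+w)$ contains a move of learner 2 with probability at most $\delta$. Here $k_0\le4Nw/\delta$.

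Fix $k\ge k_0+w$ and put $z^2=4\ln(2N^2k^2/\delta)$. Let $R$ be the set of heavy points outside $\Delta_0$. Then $\mu(R)\ge1/2$, and all hypotheses in $I_0$ agree on $R$.

Take a nonempty set $S=\Delta(h,g)$ with $h,g\in I_0$. In learner 1's second batches of cycles $k_0,\dots,k-1$, let $n$ instances fall in $S\cup R$, and let $Y$ of them fall in $S$. Put
$$\theta=\mathcal D(S)/\mathcal D(S\cup R),\qquad\omega^2=n\theta(1-\theta).$$
Call learner 1's sample *typical* if, for every such $S$,
$$Z_1^k(S)\ge-z\sqrt{\mu(S)},\qquad Y\le n\theta+z\omega,\qquad\omega^2\ge(k-k_0)u\mu(S)/5.$$
By the central limit theorem and the law of large numbers, this fails with probability at most $2N^2e^{-z^2/4}+o(1)=\delta/k^2+o(1)$.

Now condition on the list of all classifiers through round $2k+1$, and assume that it has no joint move in cycles $k_0,\dots,k-1$. Then
$$a_i=a_k\text{ on }\Delta_k\qquad(k_0\le i\le k).\tag{5}$$
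The conditioning event has the form $E_1\cap E_2$, where $E_v$ says that learner $v$ makes the listed choices when its batches are labeled as listed. This is the rectangle property of communication protocols [7]. Each $E_v$ involves only learner $v$'s instances, so the two samples remain independent. Each learner's next choice depends only on its own sample.

Fix $h\in I_k$ with $S=\Delta(h,a_k)\ne\emptyset$. Generate each of the $n$ instances above by drawing one point from $S$, drawing one from $R$, and choosing between them with a coin of bias $\theta$. Fix everything in learner 1's sample except these coins.

Changing a coin from $R$ to $S$ preserves $E_1$. Indeed, by Eq. 5, the listed choices in later even rounds classify the new example correctly, so only their competitors can gain a mistake. In later odd rounds, all permitted hypotheses agree on the new example. Consequently $\Pr[E_1\mid Y=y]$ is nondecreasing in $y$. For large $u$ this gives
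$$\Pr[Y=y\mid E_1]\le\frac{\Pr[Y=y]}{\Pr[Y\ge y]}\le\frac{2z}{\omega}\qquad(y\le n\theta+z\omega).$$
For the last inequality, the binomial ratio is increasing in $y$ by log-concavity. At the upper endpoint it is at most $(1+o(1))(z+1/z)/\omega$, by the de Moivre–Laplace theorem.

The gap $M_1^{2k}(h)-M_1^{2k}(a_k)$ equals $Y$ plus a fixed number. By Eq. 3, outside an event of unconditional probability $o(1)$, a move to $h$ on a typical sample requires this gap to lie in $[0,2z\sqrt{u\mu(S)}]$. Sum over these values and over $h$, and use the independence of the two samples. The probability that the first joint move from $k_0$ onwards occurs in cycle $k$ is then at most
$$\frac{10Nz^2}{\sqrt{k-k_0}}\Pr[\text{learner 2 moves in cycle }k]+\frac{\delta}{k^2}+o(1).$$
We have $k-k_0\ge w$ and $k\le5(N/\delta)(k-k_0)$. So the first factor is at most $\delta/(2N)$ when $C_1$ is large. By Eq. 4, the probability of any joint move from $k_0$ onwards is at most $3\delta+o(1)$.

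*Step 3: continued disagreement uses up the difference.* Let $B=2N\sqrt{k_0/\delta}$ and $n_j=\lceil(200B)^2\rceil4^j$. Define
$$S_j=\Delta_{k_0+n_j},\qquad Y_j=\sum_{k_0\le i<k_0+n_j}(Z_1^i+Z_2^i),\qquad y_j=\frac{Y_j(S_j)}{\sqrt{n_j\mu(S_j)}},$$
where $y_j$ is used only when $S_j\ne\emptyset$.

At $k=k_0+n_j$, add the inequalities $M_1^{2k}(b_k)\ge M_1^{2k}(a_k)$ and $M_2^{2k}(a_k)\ge M_2^{2k}(b_k)$, and divide by $\sqrt u$. The distance terms of Eq. 1 cancel. For each fixed pair $(h,g)$, the noise from the cycles before $k_0$ has variance at most $4k_0d(h,g)$. With probability at least $1-\delta$, it is therefore at most $B\sqrt{d(h,g)}$ for all pairs. By Eqs. 2 and 5, the later cycles contribute $Y_j(S_j)+o_P(1)$. Thus, outside an event of probability $4\delta+o(1)$,
$$y_j\ge-0.01\quad\text{whenever }S_j\ne\emptyset.\tag{6}$$

Put $\Lambda=16\ln(2N^4/\delta)$ and $m=\lceil C_2\Lambda\ln(2\rho/\epsilon)\rceil$. We bound the probability that Eq. 6 holds for all $j\le m$ and that $\mu(S_m)\ge\epsilon$. This event is closed, so we may work in a subsequential limit of the law of $(S_j,Y_j)_{j\le m}$. In the limit, $Y_j(S)$ is centered Gaussian with variance $4n_j\mu(S)(1-\mu(S))$, and $Y_{j+1}-Y_j$ is independent of $(S_i,Y_i)_{i\le j}$.

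Let $A_j$ be the maximum of $|Y_j(S)|/\sqrt{n_j\mu(S)}$ over the at most $N^4$ nonempty sets of the form $\Delta(h,g)\setminus\Delta(h',g')$. Then $\mathbb E e^{A_j^2/16}\le2N^4$. By Jensen's and Markov's inequalities, with probability at least $1-2\delta$,
$$A_0^2\le\Lambda,\qquad\sum_{j=1}^mA_j^2\le m\Lambda.$$
For $j<m$, set
$$\eta_j=1-\frac{\mu(S_{j+1})}{\mu(S_j)},\qquad\zeta_j=\frac{(Y_{j+1}-Y_j)(S_j)}{\sqrt{n_{j+1}\mu(S_j)}}.$$
Given the past, $\zeta_j$ is centered normal with variance $3(1-\mu(S_j))\in[3/2,3]$. If $S_j$ is empty, let $\zeta_j$ be an independent $\mathcal N(0,2)$ variable.

On our event, $\sum_j\eta_j\le\ln(\rho/\epsilon)$, and additivity gives
$$\sqrt{1-\eta_j}\;y_{j+1}=\frac{y_j}2+\zeta_j-\frac{Y_{j+1}(S_j\setminus S_{j+1})}{\sqrt{n_{j+1}\mu(S_j)}}.$$
Hence $|y_{j+1}-y_j/2-\zeta_j|\le2A_{j+1}\sqrt{\eta_j}$. By the Cauchy–Schwarz inequality, these errors sum to at most $E=2\sqrt{m\Lambda\ln(\rho/\epsilon)}$. It follows that
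$$\sum_{j=0}^my_j\le2\sum_{j<m}\zeta_j+2E+2y_0-y_m,\qquad\sum_{j<m}|\zeta_j|\le\frac32\sum_{j=0}^m|y_j|+E.$$
Eq. 6 gives $|y_j|\le y_j+0.02$. Combining these inequalities,
$$\sum_{j<m}(|\zeta_j|-3\zeta_j)\le4E+3\sqrt\Lambda+0.1m<m/2$$
when $C_2$ is large. But each summand has conditional mean at least $\sqrt{3/\pi}>0.9$, and is conditionally sub-Gaussian with an absolute constant. So this inequality has probability at most $e^{-cm}\le\delta$.

Altogether, $\mu(S_m)<\epsilon$ with probability at least $1-7\delta-o(1)$. From round $2(k_0+n_m)\le T$ onwards, all classifiers lie in $I_{k_0+n_m}$. They differ only on $S_m$ and on light points, whose total mass tends to zero. This contradicts the choice of the counterexamples. □

The bound of Theorem 2 is large, but it is nearly attained, and the learners can still be improving at that late stage.

**Theorem 3.** *Let $N$ be larger than an absolute constant, let $0<\rho\le1/2$, and let $\rho/N\le\epsilon\le\rho/8$. There exist a class $\mathcal H$ with $|\mathcal H|\le N$, distributions $\mathcal D_u$, initial classifiers with difference $\rho$, and rounds*
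$$T_2>T_1\ge(\rho/\epsilon)^{c\ln N/\ln\ln N}$$
*such that, for every $l$, all orderings and all sufficiently large $u$, the following hold together with probability at least $1/5$.*

1. *In every round $t\le T_1$, both errors are at least $2\epsilon$ and the difference is at least $4\epsilon$.*
2. *In round $T_2$, both errors are at most $\epsilon$.*

The proof is given in Section 4. Our results may be summarized as follows.

- Without complementary hypotheses, the learners eventually agree, whatever the batch size.
- With large batches, they exchange classifiers in each round, while the region where they disagree can only shrink, up to a vanishing mass.
- The worst-case round at which one can stop and lose at most $\epsilon$ is $(\rho/\epsilon)^{(\ln N)^{1+o(1)}}$, for $8\le\rho/\epsilon\le N$ and any fixed failure probability below $1/5$.

## 4 Worst-Case Study

A learner that chooses the best of $2^n$ small corrections fits the noise in its own sample. We attach to each correction a toll that appears in both samples. The correction is then barely worthwhile for the learner that makes it, and clearly bad for the other learner. This keeps the two apart. The tolls schedule a new correction whenever the samples have grown by a factor of about $3/2$, and each correction uses only a fraction $O((\ln n)/n)$ of the difference.

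### 4.1 Configurations

Choose constants in the following order: a small $\alpha$; a sufficiently small $\kappa\ll\alpha^2$; a finite grid $\Gamma$ of $[1-2\alpha,1+2\alpha]$ with spacing at most $\kappa$; and large integers $q,K,k_*$. Finally, let $N$ be large. The constants hidden in $O(\alpha)$ and $O(\kappa)$ do not depend on these choices. Put
$$n=\left\lfloor\tfrac12\ln N\right\rfloor,\qquad\eta=\frac{K\ln n}{n},\qquad m=\left\lceil\frac{2\ln(\rho/\epsilon)}{\eta}\right\rceil\le n^2.$$
Set $k_1=k_2=1$, and $k_j=k_*(3e^\eta/2)^j$ for $3\le j\le m$. For a normalizing number $w>0$, define
$$w_j=\frac{w(3/2)^j}{k_j},\qquad s_j=\sqrt{\frac{2nk_jw_j}{\pi}},\qquad r_j(k)=\sqrt{\frac k{k_j}},\qquad\beta(\gamma)=\frac{\gamma^2}2-\frac16.$$
Note that $s_{j+1}=\sqrt{3/2}\,s_j$.

**Instances.** The ground truth is $h^*\equiv+1$. There are two identical disjoint *sides*, one owned by each learner.

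Each side has blocks $1,\dots,m$. A block $j\ge3$ has one sub-block $(j,\gamma)$ for each $\gamma\in\Gamma$. Blocks 1 and 2 have a single sub-block, with $\gamma=1$. Sub-block $(j,\gamma)$ consists of $2n+1$ points, called *cells*, each of mass $\gamma^2w_j/n$. They form $n$ pairs and one *marker*. A *pattern* consists of one cell from each pair. Choose $w$ so that the cells of each side have total mass $\rho/2$.

For each $j\ge3$, a side also has its own *toll sets* $P_j(\gamma)$. They contain no cells, are increasing in $\gamma$, are disjoint for different $j$, and have mass
$$\mathcal D_u(P_j(\gamma))=\frac{\beta(\gamma)s_j}{2k_j\sqrt u}.$$
All remaining mass lies on one point where every hypothesis is correct.

**Hypotheses.** Each learner's initial classifier errs on all cells of its own side and on all toll points of both sides.

A hypothesis of *level* $j\in\{2,\dots,m\}$ on a given side chooses a sub-block $(i,\gamma_i)$ for every block $i$ with $j-q<i\le j$. For $i\le j-q$, put $\gamma_i=\min\Gamma$. The hypothesis errs exactly on:

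- the markers of the chosen sub-blocks;
- one pattern in each of the sub-blocks $(j-1,\gamma_{j-1})$ and $(j,\gamma_j)$;
- all cells of its side in blocks after $j$;
- all toll points of both sides, except its own side's sets $P_i(\gamma_i)$ for $3\le i\le j$.

Including $h^*$, there are at most $2m|\Gamma|^q4^n+3\le N$ hypotheses. Any two differ on a cell. By Lemma 1, the odd rounds are therefore exact exchanges. In an even round, the *candidates* are the hypotheses that err only on cells where one of the current classifiers errs.

**Scores.** Suppose that the even-round classifiers have so far stayed on their own sides. After $k$ cycles, define the *value* of a set $S$ of cells for learner $v$ as $\sum_{i<k}Z_v^i(S)$ on its own side, and as the negative of this on the opposite side.

A toll point $x$ has a *price*, which is initially zero. The price increases by $2\sqrt u\,\mathcal D_u(x)$ in every cycle that the owner of its side begins by erring on $x$, and otherwise stays fixed. Thus, until its owner first corrects part of it, $P_j(\gamma)$ has price $\beta(\gamma)r_j(k)^2s_j$.

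The *score* of a candidate is the value of the cells where it errs, minus the price of the toll points where it is correct. Counting labels shows that this equals $-M_v^{2k}(h)/\sqrt u$, up to a term common to all candidates and an error $o_P(1)$. Here we use that the non-owner always errs on the toll points, and that their counts fluctuate by only $O_P(u^{1/4})$.

Let $u\to\infty$, so that values become Gaussian random walks. There are finitely many possible trajectories. Along each of them, the score difference of two candidates is a nondegenerate Gaussian variable, since the cells have total mass below one. So the probability of each trajectory converges, and it suffices to work in the Gaussian limit.

### 4.2 Results on a Learner's Own Side

First consider the *confined* process, in which each learner maximizes its score only over the candidates on its own side. The two learners then evolve independently.

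With probability $1-o(1)$ as $n\to\infty$, the following hold for both learners, both sides and all $1\le k\le2k_m$.

**(A)** If $S$ is a cell, the set of paired cells of a sub-block, or the union of the blocks from some index onwards, then its value has absolute size at most $C\sqrt{k\mu(S)\ln n}$.

**(B)** For each selected pattern $S$, the same bound holds for the change in its owner's value since its selection, and for its value to the other learner.

**(C)** The best pattern in sub-block $(j,\gamma)$ has value $(1\pm\kappa)\gamma r_j(k)s_j$.

For (A), apply the Gaussian maximal inequality on each dyadic range of $k$. There are only polynomially many sets and ranges in $n$. The same argument proves (B), by the strong Markov property for the owner and by independence for the other learner. At most one pattern is ever selected in each block.

For (C), use $\max(V,V')=(V+V')/2+|V-V'|/2$ on each pair. The first terms have negligible sum by (A). The differences $V-V'$ are $n$ independent walks with step variance $4\gamma^2w_j/n$. So the second terms have total mean $\gamma\sqrt{2nkw_j/\pi}=\gamma r_j(k)s_j$. Embed these walks in Brownian motions, and apply Gaussian concentration on a geometric time grid of ratio $1+\kappa^4$. Between grid points, the $n$ maximal increments are independent and sub-Gaussian, and their sum is $O(\kappa^2)$ times the mean above. Each estimate fails with probability exponentially small in $n$, and there are polynomially many of them.

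Assume (A)–(C). When a learner has level $j<m$ and $k\le2k_{j+1}$, any union of the blocks from an index above $j$ onwards has value at most
$$C\sqrt{k_{j+1}|\Gamma|w_{j+1}(\ln n)/\eta}\le C\sqrt{|\Gamma|/K}\,s_{j+1}\le\kappa s_{j+1}$$
in absolute size. The at most $q$ markers of a candidate have total value $o(s_{j+1})$. We absorb these terms into $O(\kappa)s_{j+1}$ below.

**Lemma 2.** *In the confined process, each learner has level 2 at $k=1$, and then visits every higher level in order. It enters level $j\ge3$ at a time $k$ with $|r_j(k)-1|\le\alpha$. As long as it holds a pattern in block $j$, that pattern has value $(1\pm\alpha/10)s_j$.*

*Proof.* At $k=1$, the best score at level 2 is $s_1+s_2+O(\kappa)s_3$. Since $k_*$ is large, higher levels score at most $s_2+O(\kappa)s_3$. The initial classifier scores $O(\kappa)s_3$ by (A). So level 2 is chosen, with the best patterns. By (B) and (C), their values remain as claimed until time $2k_4$.

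Suppose the learner has level $j<m$. Write $s=s_{j+1}$ and $r=r_{j+1}(k)\le1+\alpha$. The current classifier is the only candidate of level at most $j$. A candidate of level $j+1$ must keep the pattern in block $j$. Because of the markers, every candidate must also keep those earlier choices $\gamma_i$ that it still records.

Consider a move to level $j+1$ with parameter $\gamma$ and the best new pattern. It gives up the pattern in block $j-1$, whose value is $(1\pm\alpha/10)\frac23s$. It also resets $\gamma_{j+1-q}$, if that index is at least 3. This refunds a price $O(s_{j+1-q})$, which is at most $\kappa s$ because $q$ is large. The change of score, divided by $s$, is therefore
$$\gamma r-\beta(\gamma)r^2-\tfrac23(1\pm\tfrac\alpha{10})+O(\kappa)=\frac12+\frac{r^2}6-\frac{(\gamma r-1)^2}2-\tfrac23(1\pm\tfrac\alpha{10})+O(\kappa).\tag{7}$$

Now consider a candidate of level at least $j+2$. Its two patterns have total value at most $(2r+O(\alpha))s$, because $w_i$ is decreasing for $i\ge3$. It pays at least the smallest tolls of stages $j+1$ and $j+2$, which total
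$$\left(\tfrac13-O(\alpha)\right)\left(1+e^{-\eta}\sqrt{2/3}\right)r^2s\ge0.6r^2s.$$
Resetting earlier parameters refunds at most $O(\alpha)\sum_{i\le j}s_i=O(\alpha)s$. Its pattern values minus its additional prices are thus at most
$$(2r-0.6r^2+O(\alpha))s\le(1.4+O(\alpha))s.\tag{8}$$
It gives up both current patterns, and $s_{j-1}+s_j>1.48s$. So no level is skipped.

For $r\le1-\alpha$, Eq. 7 is at most $-\alpha/3+\alpha^2/6+\alpha/15+O(\kappa)<0$. For $1+\alpha/2\le r\le1+\alpha$, a grid point $\gamma$ within $\kappa$ of $1/r$ makes it at least $\alpha/10-O(\kappa)>0$. Since $k_*$ is large, the latter range contains an integer time. Hence the learner enters level $j+1$ with $|r-1|\le\alpha$.

At that time, the value given up does not depend on $\gamma$. Comparing the chosen $\gamma$ with the grid point nearest to $1/r$ in Eq. 7 gives $(\gamma r-1)^2=O(\kappa)$. The new pattern therefore has value $(1+O(\sqrt\kappa))s$. By (B), this value changes by only $o(s)$ during the next two stages. Since $\kappa\ll\alpha^2$, the induction is complete. □

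The choice of $\gamma$ is what keeps the schedule stable. A learner that moves late selects a smaller $\gamma$, so timing errors do not accumulate.

### 4.3 Results on the Opposite Side

*Proof of Theorem 3.* We show that the unconfined process follows the confined one with probability $1/4-o(1)$.

At $k=1$, the score of $h^*$ is negative, and the two sides are symmetric for each learner. So each learner chooses its own side with probability $1/2$, independently of the other. Assume that both do so, and that (A)–(C) hold.

Consider a later time up to $(1+\alpha)^2k_{m-1}$, and a side whose owner currently has level $j$. Put $s=s_{j+1}$. By Lemma 2, the price paid on entering level $i$ was
$$\left(\tfrac13+O(\alpha)\right)s_i=s_i-s_{i-2}+O(\alpha)s_i.$$
A later refund changes it by only $O(\alpha)s_i$. The total price of the current classifier therefore telescopes to
$$Q=s_{j-1}+s_j-s_1-s_2+O(\alpha)s.$$
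Thus the current classifier has score $s_1+s_2+O(\alpha)s$ for its owner.

For the other learner, the patterns already selected on this side have negligible value by (B), while the prices are the same. That learner's scores are at most:

- $-Q+O(\kappa)s$ for the current classifier of this side and for $h^*$;
- $-Q+(2/3+O(\alpha))s$ at level $j+1$, by the calculation in Eq. 7;
- $-Q+(1.4+O(\alpha))s$ at higher levels, by Eq. 8.

All these are at most $s_1+s_2-0.05s$. The time windows in Lemma 2 are disjoint, so the levels of the two learners differ by at most one. The other learner's own classifier therefore scores $s_1+s_2+O(\alpha)s$, which is larger. By induction, neither learner leaves the confined trajectory.

It remains to compute the errors. Put $x=\rho/\epsilon\ge8$ and $J=\lfloor(\ln x)/(4\eta)\rfloor$. From block 3 onwards, the block masses are proportional to $e^{-\eta j}$. Blocks 1 and 2 carry a fraction $o(1)$ of a side. So the blocks after $J$ have mass at least
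$$(1-o(1))\,\frac\rho2\,(x^{-1/4}-x^{-2})\ge2\epsilon,$$
because $x^{3/4}-x^{-1}>4.6$ for $x\ge8$.

Through round $T_1=\lfloor k_J\rfloor$, the two classifiers have level at most $J$ and lie on opposite sides. This proves the first assertion. Moreover,
$$T_1\ge(3/2)^J\ge x^{c\ln N/\ln\ln N}.$$

In round $T_2=2\lfloor(1+\alpha)^2k_{m-1}\rfloor$, both classifiers have level $m-1$. Each errs only on toll points and on cells in the last $q+1$ blocks of its side. These cells have mass $o(1)\rho x^{-2}\le\epsilon/2$, and the mass of the toll points tends to zero as $u\to\infty$. This proves the second assertion. □

### 4.4 Further Discussion

The initial classifiers in Theorem 3 need not fit $\mathcal L$ badly. If $\rho\le1/(100l)$, then with probability at least $0.99-o(1)$ the set $\mathcal L$ contains no cell and no toll point. Both initial classifiers are then empirical risk minimizers, and they are the ones selected by orderings that list them first.

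The experiments of [11] stop when the difference has changed by less than $0.001$ in three consecutive rounds. On the trajectory above, the learners merely exchange the same two classifiers from round 2 until about round $2k_3$. That rule therefore stops within the first few rounds, when both errors are $(1-o(1))\rho/2$. With $\epsilon=\rho/N$, continuing would reduce both errors by a factor of at least about $N/2$. By contrast, Lemma 1 shows that a *small* difference is a safe signal for large batches: after an even round, the errors can change by at most the current difference plus $o_P(1)$.

## 5 Conclusion

We have studied how long two co-trained empirical risk minimizers keep their difference. They eventually agree, but with large batches the worst-case time is quasi-polynomial in $N$ and $\rho/\epsilon$. The reason is that each learner can repeatedly fit the noise in its own sample while giving up very little of the difference.

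The two bounds differ by a factor $\ln\ln N$ in the exponent, and we do not know which is tight. Both concern sufficiently large batches, and our proofs give no explicit threshold on $u$. The hard distribution depends on $u$ through a set of mass $O(u^{-1/2})$. Sharp rates for small batches, and for instances selected by confidence, remain open.
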